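# A short proof of the complexity classification of continuous-discrete bilevel spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader pays to modify the edge weights of a graph. A follower then selects an optimal spanning tree, which the leader evaluates with weights of her own. The modification cost and the two evaluations are each a sum or a maximum. For nonnegative cost coefficients and leader's weights, and with ties resolved in favour of the leader, Gassner (2009) showed that three of the eight resulting problems are strongly NP-hard and that the other five are solvable in polynomial time. We give a short self-contained proof. One reduction covers all three hard cases, and two explicit formulas cover the rest. No result on partial inverse optimization is needed.

## 1 Introduction

In a bilevel problem, a leader makes a decision and a follower answers it by solving an optimization problem of his own. Gassner [5] studied a model in which the follower solves a network problem and the leader can, at a price, change his weights. For spanning trees with sum or bottleneck objectives she obtained a complete classification [5, Table 1]. The problem is strongly NP-hard if the follower minimizes a sum and at least one of the leader's two terms is a sum. Otherwise it is solvable in polynomial time.

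Her proof passes through partial inverse problems, which ask for the cheapest modification after which some optimal solution contains or avoids prescribed edges. The hard cases rest on two transfer theorems, a reduction from the Steiner tree problem, and hardness results for two norms quoted from a working paper of Orlin [11]. One polynomial case also relies on [11], whose content we know only through [5]. The other four come from a parametric analysis of the follower's bottleneck value.

Several later papers are close to this subject. Bérczi, Mendoza-Cadena and Soto [1] treat forbidden elements in matroids under unweighted norms. They give an algorithm for the $\ell_\infty$-norm and a Steiner tree reduction for the $\ell_1$-norm. Required elements under the $\ell_\infty$-norm are treated in [8, 9], inverse bottleneck problems in [12], and partial inverse versions of NP-hard problems in [6]. Buchheim, Henke and Hommelsheim [2] prove hardness of a different bilevel spanning tree problem, in which the two players own disjoint sets of edges.

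We prove the full classification directly. The main simplification is on the hardness side, where a single instance with optimal value equal to the size of a minimum Steiner tree replaces the transfer theorems and all three hardness results. The Steiner tree is paid for through whichever of the leader's terms is a sum. The construction combines the forbidden edges between terminals from [5, Theorem 4.2] with the free completion edges from [2, Theorem 12 and Remark 13].

The algorithms use known ideas, with shorter derivations. For a bottleneck follower we keep the decomposition and the candidate values of [5]. We obtain them from the blocker duality of Edmonds and Fulkerson [3], and we fix the solution and the blocker *before* optimizing the bottleneck value. This removes the parametric analysis. The remaining case uses the threshold on the leader's weights from [5], the opposite shifts of allowed and forbidden edges that appear in [1], and critical values for pairs of edges in the spirit of [9].

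Section 2 states the problem and the standard facts we use. Section 3 treats a bottleneck follower for an arbitrary network problem. Section 4 proves the classification and adds a hardness result for unit cost coefficients. Along the way we recover Theorems 3.5 and 4.2 of [5]. The general transfer theorems of [5] and its tables for paths, cuts and assignments are not discussed.

## 2 Problem Formulation

Let $G=(V,E)$ be a graph with $m$ edges, and let $\mathcal F$ be the family of feasible solutions of a network problem on $G$. We assume that $\mathcal F$ and its members are nonempty. Each edge has a cost coefficient $c_e\ge0$, a leader's weight $w^\ell_e\ge 0$ and a follower's weight $w_e$, all rational. For $\oplus,\otimes^\ell,\otimes^f\in\{\sum,\max\}$, the problem of *type* $(\oplus,\otimes^\ell,\otimes^f)$ is

$$
\begin{aligned}
\mathrm{OPT}=\min_{\delta\in\mathbb R^E,\ F\in\mathcal F}\quad&\bigoplus_{e\in E}c_e|\delta_e|+\bigotimes^{\ell}_{e\in F}w^\ell_e\\
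\text{s.t.}\quad&F\text{ minimizes }\bigotimes^{f}_{e\in F}(w_e+\delta_e)\text{ over }\mathcal F.
\end{aligned}
$$

Since the minimum is also taken over $F$, ties are resolved in favour of the leader. We call the first term the *cost* of $\delta$ and denote the second by $L(F)$. We write $x^+=\max\{x,0\}$.

A *blocker* is a set of edges that meets every member of $\mathcal F$. Given nonnegative numbers $b_e$, the *blocking problem* asks for a blocker $X$ minimizing $\bigoplus_{e\in X}b_e$.

In the *bilevel spanning tree problem*, $G$ is connected, loopless and has at least two vertices, and $\mathcal F$ consists of its spanning trees. We use the following standard facts.

- **(A)** A spanning tree $T$ has minimum total weight if and only if, for every $f\notin T$, no edge on the path in $T$ between the ends of $f$ is heavier than $f$. Kruskal's algorithm finds such a tree under any tie-breaking rule, and this tree also minimizes the largest weight [7, Chapter 6].
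- **(B)** A minimum cut in an undirected graph with nonnegative capacities can be found in polynomial time [10].
- **(C)** Given a connected simple graph $H$ and a set $S$ of at least two terminals, it is NP-hard to compute the least number of edges of a *Steiner tree*, that is, a subtree of $H$ containing $S$ [4, Problem ND12].

## 3 General network problems with a bottleneck follower

In this section $\mathcal F$ is arbitrary and $\otimes^f=\max$. The prices of lowering and of raising an edge to the level $z$ are

$$
a_e(z)=c_e(w_e-z)^+\qquad\text{and}\qquad b_e(z)=c_e(z-w_e)^+ .
$$

Let $\beta(z)$ be the optimal value of the blocking problem for the numbers $b_e(z)$. Let $Z$ consist of the weights $w_e$ and, if $\oplus=\max$, also of all $z$ at which two non-parallel lines among $z\mapsto\pm c_e(z-w_e)$, $e\in E$, meet. Thus $|Z|\le m$ for $\oplus=\sum$, and $|Z|=O(m^2)$ for $\oplus=\max$.

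**Theorem 3.1.** *Let $\oplus\in\{\sum,\max\}$ and $\otimes^f=\max$. For any leader's evaluation $L$,*

$$
\mathrm{OPT}=\min_{z\in Z}\ \min_{F\in\mathcal F}\ \Big[\Big(\beta(z)\oplus\bigoplus_{e\in F}a_e(z)\Big)+L(F)\Big].\tag{1}
$$

*An optimal solution is obtained by solving one blocking problem and one inner problem of (1) for each $z\in Z$.*

*Proof.* A set $F\in\mathcal F$ is optimal for the follower if and only if there are a number $z$ and a blocker $X$ with

$$
w_e+\delta_e\le z\quad(e\in F),\qquad\qquad w_e+\delta_e\ge z\quad(e\in X).\tag{2}
$$

Indeed, under (2) the set $F$ has value at most $z$, and every member of $\mathcal F$ has value at least $z$. Conversely, if $F$ is optimal, take its value as $z$ and put $X=\{e: w_e+\delta_e\ge z\}$.

For fixed $F$, $X$ and $z$, the cheapest way to satisfy (2) is to move to $z$ the edges of $F$ above $z$ and the edges of $X$ below $z$, and to change nothing else. These two groups of edges are disjoint, so the cost is

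$$
K(F,X,z)=\bigoplus_{e\in X}b_e(z)\ \oplus\ \bigoplus_{e\in F}a_e(z).
$$

Hence the leader's task is to minimize $K(F,X,z)+L(F)$ over all triples $(F,X,z)$.

For fixed $F$ and $X$, the function $z\mapsto K(F,X,z)$ is continuous, nonnegative and piecewise linear, with all breakpoints in $Z$. It therefore attains its minimum in $Z$. For fixed $z$, a solution $X$ of the blocking problem is best for every $F$. This proves (1), and a minimizing triple yields $\delta$ as described above. □

The sets $F$ and $X$ may intersect, so an edge of $F$ may be raised. This can be the best move: raising a cheap bridge far enough makes all spanning trees tie. For this reason we do not impose the sign conditions of [5, Lemma 2.1].

**Corollary 3.2.** *Let $\oplus,\otimes^\ell\in\{\sum,\max\}$. Suppose that, for nonnegative weights, the blocking problem for $\oplus$ and the sum and bottleneck minimization problems over $\mathcal F$ are solvable in polynomial time. Then so is the problem of type $(\oplus,\otimes^\ell,\max)$.*

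*Proof.* It suffices to solve the inner problem of (1). If both of its terms are sums, minimize the sum of the weights $a_e(z)+w^\ell_e$. Otherwise, one term depends on $F$ only through a maximum of edge values. For each of the at most $m$ possible values of this maximum, exclude the edges that exceed it by giving them a prohibitive weight, and minimize the other term. Keep the best solution found. □

## 4 Case study: Spanning trees

We begin with the only easy case in which the follower minimizes a sum. For edges $e$ and $f$ put

$$
\lambda_{ef}=\frac{c_ec_f}{c_e+c_f}\,(w_e-w_f)^+ ,
$$

with $\lambda_{ef}=0$ if $c_ec_f=0$. Call a leader's weight $t$ *admissible* if $A_t=\{e: w^\ell_e\le t\}$ contains a spanning tree. For such $t$ define

$$
\lambda(t)=\max_{f\notin A_t}\ \min_{P}\ \max_{e\in P}\ \lambda_{ef},
$$

where $P$ ranges over the paths in $A_t$ between the ends of $f$. If $A_t=E$, put $\lambda(t)=0$.

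**Theorem 4.1.** *For the bilevel spanning tree problem of type $(\max,\max,\sum)$, OPT is the minimum of $\lambda(t)+t$ over all admissible $t$. An optimal solution can be found in polynomial time.*

*Proof.* Let $(\delta,T)$ be feasible with cost $\lambda$, and let $t=L(T)$, so that $T\subseteq A_t$. Take $f\notin A_t$ and an edge $e$ on the path in $T$ between the ends of $f$. By (A) we have $w_e-w_f\le\delta_f-\delta_e$, and the right side is at most $\lambda/c_e+\lambda/c_f$ if $c_ec_f>0$. Thus $\lambda_{ef}\le\lambda$ in all cases, and so $\lambda(t)\le\lambda$.

Conversely, let $t$ be admissible. Lower every edge of $A_t$ and raise every other edge, moving $e$ by $\lambda(t)/c_e$ if $c_e>0$ and by $\max w-\min w$ if $c_e=0$. This costs at most $\lambda(t)$. Afterwards $e\in A_t$ is no heavier than $f\notin A_t$ whenever $\lambda_{ef}\le\lambda(t)$. So the ends of each $f\notin A_t$ are joined by a path in $A_t$ with no edge heavier than $f$. Kruskal's algorithm, with ties broken in favour of $A_t$, therefore rejects every such $f$ and returns a minimum spanning tree $T$ with $L(T)\le t$.

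Each minimum over $P$ is computed by inserting the edges $e\in A_t$ in order of increasing $\lambda_{ef}$ until the ends of $f$ are connected. □

We now settle the three hard cases together.

**Theorem 4.2.** *The bilevel spanning tree problems of types $(\sum,\sum,\sum)$, $(\sum,\max,\sum)$ and $(\max,\sum,\sum)$ are strongly NP-hard, even on simple graphs.*

*Proof.* Let $(H,S)$ be an instance of (C), with $n$ vertices and optimal value $\tau<n$. We may assume that no two terminals are adjacent, since subdividing every edge just doubles the optimal value. Fix $r\in S$.

Colour the edges of $H$ *blue*. Add a *red* edge $rs$ for each $s\in S\setminus\{r\}$. Add a new vertex $v_0$ and a *grey* edge $v_0v$ for each vertex $v$ of $H$. The resulting graph $G$ is simple, and its edges receive the following data.

| edge | $w_e$ | $c_e$ | $w^\ell_e$ |
|---|---|---|---|
| red | $0$ | $2n$ | $n$ |
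| grey | $1$ | $2n$ | $0$ |
| blue, if $\oplus=\sum$ | $1$ | $1$ | $0$ |
| blue, if $\oplus=\max$ | $1$ | $0$ | $1$ |

All numbers are integers between $0$ and $2n$, so it suffices to show that $\mathrm{OPT}=\tau$.

Let $R$ be a Steiner tree with $\tau$ edges. Lower these edges to $0$. Extend $R$ to a spanning tree $T$ of $G$ by the grey edges from $v_0$ to $r$ and to the vertices outside $R$. All weights are now $0$ or $1$. The only edges of weight $0$ outside $T$ are red, and their ends are joined within $R$. By (A), $T$ is a minimum spanning tree. The leader pays $\tau+0$ if $\oplus=\sum$, and $0+\tau$ if $\oplus=\max$.

Now suppose that a feasible pair $(\delta,T)$ has value less than $\tau$, and hence less than $n$. Then $T$ has no red edge, and $|\delta_e|<\frac12$ on all red and grey edges. Let $t<\frac12$ be the largest modified weight of a red edge, and let $R$ be the union of the paths in $T$ from $r$ to the other terminals. By (A), every edge of $R$ has modified weight at most $t$, whereas every grey edge has modified weight above $\frac12$. So $R$ is blue. It is therefore a Steiner tree and has at least $\tau$ edges.

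If $\oplus=\max$, then $\otimes^\ell=\sum$ and $L(T)\ge\tau$. If $\oplus=\sum$, then each edge of $R$ has been lowered by at least $1-t$ and some red edge has been moved by $|t|$, so the cost is at least

$$
\tau(1-t)+2n|t|\ge\tau .
$$

Both cases contradict the assumption. □

For $\oplus=\sum$, every tree without red edges has $L(T)=0$. Thus $\tau$ is also the least cost of making some minimum spanning tree avoid the red edges, which gives [5, Theorem 4.2].

It remains to apply Section 3.

**Corollary 4.3.** *The four bilevel spanning tree problems with $\otimes^f=\max$ are solvable in polynomial time.*

*Proof.* A set of edges meets every spanning tree exactly when its removal disconnects $G$. For $\oplus=\sum$, the blocking problem is therefore the minimum cut problem (B). For $\oplus=\max$, it is solved by deleting edges in order of increasing $b_e$ until $G$ becomes disconnected. By (A), the other hypotheses of Corollary 3.2 hold as well. □

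The three results cover all eight types, as Table 1 shows. This proves Gassner's classification.

**Theorem 4.4.** *Let $\oplus,\otimes^\ell,\otimes^f\in\{\sum,\max\}$. The bilevel spanning tree problem of Section 2 is strongly NP-hard if $\otimes^f=\sum$ and at least one of $\oplus$ and $\otimes^\ell$ is $\sum$. Otherwise it is solvable in polynomial time.*

| cost $\oplus$ | leader $\otimes^\ell$ | follower $\otimes^f=\sum$ | follower $\otimes^f=\max$ |
|---|---|---|---|
| $\sum$ | $\sum$ | strongly NP-hard (Theorem 4.2) | P (Corollary 4.3) |
| $\max$ | $\sum$ | strongly NP-hard (Theorem 4.2) | P (Corollary 4.3) |
| $\sum$ | $\max$ | strongly NP-hard (Theorem 4.2) | P (Corollary 4.3) |
| $\max$ | $\max$ | P (Theorem 4.1) | P (Corollary 4.3) |

*Table 1: The eight bilevel spanning tree problems.*

We close with a supplement that is not needed for Theorem 4.4. The conclusion of [5] asks what happens for unit cost coefficients. For $\oplus=\sum$, hardness follows from [1, Theorem 4.7] by giving the forbidden edges a large leader's weight and all other edges leader's weight $0$. The third hard type needs only different numbers on the graph above.

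**Proposition 4.5.** *The bilevel spanning tree problem of type $(\max,\sum,\sum)$ is strongly NP-hard even on simple graphs with $c_e=1$ for all edges.*

*Proof.* Take $G$ from Theorem 4.2. Give the red, blue and grey edges the follower's weights $0$, $2n$, $4n$ and the leader's weights $2n$, $1$, $0$, respectively. We show that $\mathrm{OPT}=n+\tau$.

Lower a minimum Steiner tree $R$ and all grey edges by $n$, and raise all other edges by $n$. Then $R$ and the red edges have weight $n$, and the rest have weight $3n$. The tree $T$ built from $R$ in Theorem 4.2 is again minimum, and the leader pays $n+\tau$.

Suppose that a feasible pair $(\delta,T)$ with cost $\lambda$ has value less than $n+\tau<2n$. Then $T$ has no red edge. By (A), each edge $e$ on a path in $T$ from $r$ to another terminal satisfies $w_e-\lambda\le\lambda$, so $w_e\le2\lambda<4n$. These paths are therefore blue, which gives $\lambda\ge n$ and $L(T)\ge\tau$, a contradiction. □

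## 5 Conclusion

The classification follows from two formulas and one reduction, using only facts (A)–(C). The reduction also explains where the border lies. A follower with a sum objective avoids the red edges only if the leader connects the terminals by other light edges, and a sum in either of the leader's terms can count those edges. We have made no attempt to optimize the running times in the five polynomial cases.

## References

[1] K. Bérczi, M. Mendoza-Cadena, and J. A. Soto. Subset-constrained inverse matroid optimization. arXiv:2507.00930.

[2] C. Buchheim, D. Henke, and F. Hommelsheim. On the complexity of the bilevel minimum spanning tree problem. *Networks*, 80(3), 2022. Numbering as in arXiv:2012.12770.

[3] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *J. Combin. Theory*, 8:299–306, 1970.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

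[5] E. Gassner. The computational complexity of continuous-discrete bilevel network problems. Report 2009-16, Graz University of Technology, 2009.

[6] C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, and L. Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

[7] B. Korte and J. Vygen. *Combinatorial Optimization: Theory and Algorithms*. Springer, 6th edition, 2018.

[8] T.-C. Lai and J. B. Orlin. The complexity of preprocessing. Working paper, Sloan School of Management, MIT, 2003.

[9] X. Li, R. Yang, H. Zhang, and Z. Zhang. Partial inverse maximum spanning tree problem under the Chebyshev norm. *J. Comb. Optim.*, 44, 2022.

[10] H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM J. Discrete Math.*, 5(1):54–66, 1992.

[11] J. B. Orlin. Partial inverse optimization problems. Working paper, Sloan School of Management, MIT.

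[12] X. Yang and J. Zhang. Some inverse min-max network problems under weighted $l_1$ and $l_\infty$ norms with bound constraints on changes. *J. Comb. Optim.*, 13:123–135, 2007.
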